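# The Riemannian logarithm of a random pair: a spin glass on flag manifolds with many blocks, a polar factor on nearly square Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-algebraic algorithms for the Riemannian logarithm have guarantees for nearby points, but two random points of a high-dimensional manifold are far apart. We study random pairs on quotients $\mathrm{SO}(n)/H$ with the canonical metric. If $H$ spans a space of dimension $m=o(n^2)$, the squared distance equals $\pi^2n/6$ minus twice the ground state energy of an explicit Gaussian spin glass on $H$, up to an error $o(\sqrt m)+O(1)$. For complete flags, the distance is $\pi\sqrt{n/6}-\sqrt6\,\mathcal P/\pi+o(1)$, where $\mathcal P$ is given by the Parisi formula. For flags with a large number $\ell$ of equal blocks, no $\ell^{11/20}$-Lipschitz map approximates the logarithm of a random pair within a fixed small relative error. On the Stiefel manifold $\mathrm{St}(n,n-q)$ with $1\ll q\ll n$, one polar decomposition captures the leading gain over a random completion, and we compute that gain.

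## 1. Introduction

Statistics on manifolds of frames and flags relies on minimal geodesics. On the Stiefel manifold, Zimmermann [19] computes a geodesic by completing the endpoint to a rotation $V$ and then adjusting the completion until one block of the matrix logarithm vanishes. Mataigne, Zimmermann and Miolane [13] extended this method to a family of metrics. The same principle applies to flag manifolds [11].

The authors of [13] observe that the proven convergence radius does not describe practice. They ask for a probabilistic notion that scales with the size of the manifold, and estimate one by logistic regression. They also point out that minimality of the output is not guaranteed, and they call for a better initialization.

This leads to the question studied here. Given two *random* points in high dimension, how long is the minimal geodesic, and can a stable method find it? The answer depends on the group over which the completion is adjusted.

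**Original contribution.** All results concern the canonical metric and uniformly distributed pairs.

- Theorem 4.1 compares the logarithm problem on $\mathrm{SO}(n)/H$ with the maximization of a Gaussian process of covariance $\sum_k k^{-3}(\operatorname{Tr}h^Tg/n)^k$. It is informative when $H$ spans a space of dimension $o(n^2)$.
- Corollary 4.5 determines the distance between two random complete flags up to $o(1)$.
- Theorem 5.1 is an unconditional average-case lower bound for flags with $\ell\geq\ell_0$ equal blocks. If $\sqrt\ell\le L\le\ell^{11/20}$, an $L$-Lipschitz algorithm misses the squared distance by at least $cn/L$. This remains true after an arbitrary correction of its output of fixed small relative size.
- Theorem 6.1 gives an explicit initialization on $\mathrm{St}(n,n-q)$, with an error bound valid for every pair. For random pairs with $1\ll q\ll n$, it is asymptotically optimal.

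The asymptotic results do not cover the Stiefel regime $n\ge 2p$ of [13], or its other metrics.

**Organization.** Sections 2 and 3 give background and earlier work. Section 4 computes the distance, Section 5 proves the lower bound, and Section 6 treats the Stiefel manifold. Intermediate results are proved in the appendices.

**Notations.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Lipschitz constants and gradients refer to $\|\cdot\|_F$. We take $n\ge3$, write $\tau=\operatorname{Tr}/n$, and define the *overlap* of two rotations by
$$R(h,g)=\tau(h^Tg)=1-\|h-g\|_F^2/(2n).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Background on quotients of the rotation group

### 2.1. Metrics and distances

Give $\mathrm{SO}(n)$ the metric $\frac12\operatorname{Tr}X^TY$. For a closed subgroup $H$, the quotient metric on $\mathrm{SO}(n)/H$ is called *canonical*. There are two main examples.

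- The subgroup $H=I_p\oplus\mathrm{SO}(q)$, with $p+q=n$, gives $\mathrm{St}(n,p)$ with the canonical metric of [7]. This is $\beta=\frac12$ in [13].
- The subgroup $H=\mathrm S(\mathrm O(r)^\ell)$, with $n=r\ell$, gives the flag manifold with $\ell$ blocks of size $r$. For $r=1$ its points are the complete flags, that is, orthonormal bases up to signs.

By homogeneity, the two points can be taken to be $H$ and $VH$.

**Problem 2.1 (The logarithm problem).** Given $V\in\mathrm{SO}(n)$, find the minimizers in
$$d(V)^2=\min\{\tfrac12\|X\|_F^2 : X\in\mathrm{Skew}(n),\ e^X\in VH\}.$$

Here $d(V)$ is the Riemannian distance, and the minimizers represent the Riemannian logarithms.

Put $a_k=(-1)^{k-1}/k^2$. On $[-\pi,\pi]$ we have $f(\theta):=\pi^2/12-\theta^2/4=\sum_{k\ge1}a_k\cos k\theta$. For a rotation $W$ with eigenvalues $e^{i\theta_j}$, define
$$F(W)=\sum_j f(\theta_j)=\sum_{k\ge1}a_k\operatorname{Tr}W^k .$$
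The smallest skew-symmetric logarithm of $W$ has squared norm $\sum_j\theta_j^2$. This gives the fundamental equation
$$d(V)^2=\frac{\pi^2n}{6}-2\max_{h\in H}F(Vh).\tag{2.1}$$
By the Hoffman–Wielandt inequality, $F$ is $C\sqrt n$-Lipschitz. For the same reason, $(\sum_j\psi(\theta_j)^2)^{1/2}$ is $CL$-Lipschitz in $W$ when $\psi$ is $L$-Lipschitz on the circle.

### 2.2. Random rotations and the Gaussian model

From now on, $V$ is Haar distributed. The logarithmic Sobolev inequality on $\mathrm{SO}(n)$ [14, Chap. 5], together with [1], gives for Lipschitz $\varphi$ and $s\ge2$
$$\|\varphi-\mathbb E\varphi\|_{L^s}\le C\sqrt{s/n}\,\|\nabla\varphi\|_{L^s},\qquad \mathbb P(|\varphi-\mathbb E\varphi|>t)\le2e^{-cnt^2/\|\nabla\varphi\|_\infty^2}.\tag{2.2}$$
We combine this with the following bound, valid for $\mu\ge1$ and at most $e^{2\mu}$ random variables:
$$\big\|\max_i|X_i|\big\|_{L^2}\le e\max_i\|X_i\|_{L^{2\mu}}.\tag{2.3}$$

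The angles of $V$ have mean density $\frac1{2\pi}\big(n-1+(-1)^n\frac{\sin(n-1)\theta}{\sin\theta}\big)$, plus a unit atom at $0$ when $n$ is odd [14, Chap. 3]. Hence, for $k\geq1$ and $w\ge0$,
$$|\mathbb E\operatorname{Tr}V^k|\le1,\qquad \mathbb E\sum_jw(\theta_j)\le w(0)+\frac n\pi\int_{-\pi}^\pi w.\tag{2.4}$$

Let $G_1,G_2,\dots$ be independent centered Gaussian processes with $\mathbb E\,G_k(h)G_k(g)=R(h,g)^k$. One obtains $G_k$ by pairing $(h/\sqrt n)^{\otimes k}$ with a standard Gaussian tensor. In particular, $G_1(h)=\operatorname{Tr}(\Gamma^Th)/\sqrt n$ for a standard Gaussian matrix $\Gamma$. Define
$$\mathcal H=\sum_{k\ge1}k^{-3/2}G_k,\qquad \mathcal E=\mathbb E\max_{H}\mathcal H,\qquad \mathcal E_1=\mathbb E\max_HG_1 .$$
The process $\mathcal H$ is a mixed spin glass, and $\mathcal E$ is its ground state energy.

We use Gaussian concentration and the inequalities of Dudley and Sudakov–Fernique in their standard forms [17]. Since $1-R^k\le k(1-R)$, the Jensen and Sudakov–Fernique inequalities give
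$$\mathcal E_1\le\mathcal E\le\frac{\pi}{\sqrt6}\mathcal E_1,\qquad \mathbb E\max_H(\mathcal H-G_1)\le\sqrt{\tfrac{\pi^2}{6}-1}\;\mathcal E_1\le0.81\,\mathcal E_1.\tag{2.5}$$

## 3. State of the art

The algorithms of [13, 19, 20] come with local convergence results. Bounds between the geodesic and Frobenius distances are given in [12], and minimality of short curves in quotients of the unitary group is proved in [10]. Wang and Lim [18] show that the canonical Stiefel distance has no closed form for $2\le p\le n-2$. Expected distances on some low-dimensional flag manifolds are computed in [2]. We know of no earlier asymptotic formula beyond the leading order for the spaces considered here, and of no average-case lower bound for their logarithm.

Traces of powers of a Haar matrix are asymptotically Gaussian [5], also when deterministic matrices are inserted [15]. Equation (2.1) requires more than this, because it maximizes a nonsmooth function over exponentially many rotations.

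We borrow two tools. One is the use of these traces as approximate eigenfunctions of the Laplacian, as in Fulman [8] and Döbler and Stolz [6]. The other is Chatterjee's interpolation bound for maxima [3].

Lipschitz maps are an established model of stable algorithms for Gaussian spin glasses [9]. Instability of the ground state is known for even mixed Ising models [4]. Those results do not apply to (2.1). Our lower bound instead uses the divergence of $\sum_k1/k$, which reflects the corner of $\theta^2$ at $\theta=\pi$.

## 4. The distance between two random points

**Theorem 4.1.** Let $H\subset\mathrm{SO}(n)$ be a closed subgroup with $\dim\operatorname{span}H\le m\le n^2$. Then
$$\Big|\mathbb E\,d(V)^2-\frac{\pi^2n}{6}+2\mathcal E\Big|\le C+C\sqrt m\Big(\frac m{n^2}\Big)^{1/20}.$$
Moreover, $\mathbb P(|d(V)^2-\mathbb E\,d(V)^2|>t)\le2e^{-ct^2}$.

### 4.1. Comparison on a finite set

Let $S\subset\mathrm{SO}(n)$ be finite, and suppose that
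$$\mu\ge\max(1,\log|S|),\qquad \rho:=\sqrt\mu/n\le2,\qquad N:=\lceil\rho^{-1/4}\rceil .$$
For $h\in S$, consider the following functions of $V$:
$$p_k(h)=\operatorname{Tr}\big((Vh)^k\big),\qquad u_k(h)=\frac{2p_k(h)}{kn},\qquad F_N(h)=\sum_{k\le N}a_kp_k(h).$$
Let $\mathcal L$ be the Laplacian in $V$, so that $-\mathbb E[\varphi\,\mathcal Lu]=\mathbb E[\nabla\varphi\cdot\nabla u]$. The next two lemmas are proved in Appendix A.

**Lemma 4.2.** We have $\mathbb E\max_S|F(Vh)-F_N(h)|\le C\sqrt\mu\,\rho^{1/8}$.

**Lemma 4.3.** For $1\le k,j\le N$,
$$\mathbb E\max_{h\in S}|p_k(h)+\mathcal Lu_k(h)|\le1+Ck^3\mu/n,$$
$$\mathbb E\max_{h,g\in S}\big|\nabla u_k(h)\cdot\nabla p_j(g)-\delta_{kj}\,kR(h,g)^k\big|\le Cj(k+j)^3\rho .$$

Section 5 needs the comparison with modified low-order coefficients, so we state it in that form.

**Proposition 4.4.** Let $c_k\in[0,2]$, with $c_k=1$ for $k>N$. Then
$$\Big|\mathbb E\max_S\sum_kc_ka_kp_k-\mathbb E\max_S\sum_kc_kk^{-3/2}G_k\Big|\le C+C\sqrt\mu\,\rho^{1/8}.$$

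*Proof.* We may truncate both sums at $N$. For the first this is Lemma 4.2. The tail of the second has variance at most $1/(2N^2)$, so its expected maximum is at most $\sqrt\mu/N$.

Call the truncated processes $x$ and $y$, take them independent, and put $v_h=\sum_{k\le N}c_ka_ku_k(h)$. Define
$$e_h=x_h+\mathcal Lv_h,\qquad B_{hg}=\nabla v_h\cdot\nabla x_g-\mathbb E\,y_hy_g .$$
Summing the estimates of Lemma 4.3 gives
$$\mathbb E\max|e_h|\le C+CN^2\mu/n,\qquad \mathbb E\max|B_{hg}|\le CN^3\rho\le C\rho^{1/4}.$$

Let $\Phi(z)=b^{-1}\log\sum_he^{bz_h}$. It lies between $\max z$ and $\max z+\mu/b$. Its derivatives satisfy $\sum|\partial_h\Phi|=1$ and $\sum|\partial_h\partial_g\Phi|\le2b$. Along $z=\sqrt t\,x+\sqrt{1-t}\,y$, integration by parts in $V$ and in $y$ yields
$$\frac{d}{dt}\mathbb E\Phi(z)=\frac1{2\sqrt t}\,\mathbb E\sum_he_h\,\partial_h\Phi(z)+\frac12\,\mathbb E\sum_{h,g}B_{hg}\,\partial_h\partial_g\Phi(z).$$
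Integrating over $[0,1]$ gives
$$|\mathbb E\max x-\mathbb E\max y|\le\mu/b+C+C\sqrt\mu\,\rho^{1/2}+Cb\rho^{1/4}.$$
Choose $b=\sqrt\mu\,\rho^{-1/8}$. ∎

*Proof of Theorem 4.1.* Put $\varepsilon=m/n^2$. A volume argument in $\operatorname{span}H$ shows that, for every $u\le1$, the group $H$ has a spectral-norm $u$-net of size at most $(3/u)^m$. Let $S$ be such an $\varepsilon$-net, and set $\mu=m\log(3/\varepsilon)$.

Replacing $H$ by $S$ changes $\max F(Vh)$ by at most $Cn\varepsilon=C\sqrt{m\varepsilon}$. Since $\mathbb E(\mathcal H(h)-\mathcal H(g))^2\le C\|h-g\|_2^2$, Dudley's inequality shows that it changes $\mathcal E$ by at most $C\varepsilon\sqrt\mu$.

Now apply Proposition 4.4 and (2.1), noting that
$$\sqrt\mu\,\rho^{1/8}=\sqrt m\,\varepsilon^{1/16}\log^{9/16}(3/\varepsilon)\le C\sqrt m\,\varepsilon^{1/20}.$$
The tail bound follows from (2.2). ∎

### 4.2. Flag manifolds and the Parisi formula

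For $H=\mathrm S(\mathrm O(r)^\ell)$ with $\ell\ge2$, take $m=nr=n^2/\ell$. Then
$$c\sqrt m\le\mathcal E_1\le\sqrt m.\tag{4.1}$$
The upper bound is Cauchy–Schwarz. For the lower bound, optimize $\ell-1$ blocks and use the last one to fix the determinant. Each optimized block contributes at least $cr^{3/2}/\sqrt n$ in expectation, and the last has mean zero.

For large $\ell$, the term $2\mathcal E$ in Theorem 4.1 is therefore of order $n/\sqrt\ell$ and dominates the error.

For complete flags, its limit can be identified. Let $\xi_K(t)=\sum_{k\le K}t^k/k^3$, let $z$ be standard normal, and set
$$\mathcal P_K(b)=\inf_\gamma\Big\{\log2+\mathbb E\,\Psi_\gamma(0,bz)-\frac{b^2}2\int_0^1t\,\xi_K''(t)\gamma(t)\,dt\Big\}.$$
The infimum is over distribution functions $\gamma$ on $[0,1]$, and $\Psi_\gamma$ solves
$$\partial_t\Psi+\tfrac12b^2\xi_K''(t)\big(\partial_x^2\Psi+\gamma(t)(\partial_x\Psi)^2\big)=0,\qquad\Psi(1,x)=\log\cosh x .$$

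**Corollary 4.5.** The limit $\mathcal P=\lim_{K\to\infty}\lim_{b\to\infty}\mathcal P_K(b)/b$ exists and lies in $[\sqrt{2/\pi},\sqrt{\pi/3}]$. The distance between two independent uniform complete flags of $\mathbb R^n$ satisfies
$$d-\pi\sqrt{n/6}\longrightarrow-\frac{\sqrt6}{\pi}\,\mathcal P\quad\text{in probability.}$$

*Proof.* The maxima of $\mathcal H$ over the two parity classes of $\{\pm1\}^n$ have the same law and bounded variance. Dropping the determinant constraint thus changes $\mathcal E$ by $O(1)$.

Let $\mathcal H_K$ be the truncation of $\mathcal H$ at $K$. The Parisi formula, in Panchenko's form which allows odd terms and a linear term [16], states that
$$\frac1n\,\mathbb E\log\sum_{\sigma\in\{\pm1\}^n}e^{b\sqrt n\,\mathcal H_K(\sigma)}\longrightarrow\mathcal P_K(b).$$
After division by $b$, the left side is within $(\log 2)/b$ of $\mathbb E\max\mathcal H_K/\sqrt n$. The latter is within $1/K+o(1)$ of $\mathcal E/\sqrt n$. Hence the limits exist and $\mathcal E/\sqrt n\to\mathcal P$.

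The bounds on $\mathcal P$ follow from (2.5) and $\mathcal E_1\sim\sqrt{2n/\pi}$. Theorem 4.1 gives $d^2=\pi^2n/6-2\mathcal P\sqrt n+o(\sqrt n)$ in probability, and we take square roots. ∎

## 5. A lower bound for stable algorithms on flag manifolds

**Theorem 5.1.** There are absolute constants $\delta,c,\ell_0>0$ with the following property. Let $H=\mathrm S(\mathrm O(r)^\ell)$ with $r\ge1$ and $\ell\ge\ell_0$. Let $\mathcal A:\mathrm{SO}(n)\to\mathrm{Skew}(n)$ be $L$-Lipschitz, where $\sqrt\ell\le L\le\ell^{11/20}$. With probability at least $1-2e^{-cn^2/L^2}$, every $X\in\mathrm{Skew}(n)$ such that
$$e^X\in VH\quad\text{and}\quad\|X-\mathcal A(V)\|_F\le\delta\sqrt n$$
satisfies
$$\tfrac12\|X\|_F^2\ge d(V)^2+cn/L .$$
In particular, no Riemannian logarithm lies within $\delta\sqrt n$ of $\mathcal A(V)$.

**Remark 5.2.** Logarithms have norm at most $\pi\sqrt n$, so the theorem rules out a fixed relative accuracy. The natural scale for $L$ is $\sqrt\ell$, because the diagonal blocks of $V$ have typical norm of order $\ell^{-1/2}$. The theorem allows a power of $\ell$ beyond that scale. It extends to randomized maps by conditioning, and to maps that are Lipschitz only on a set of large probability by Kirszbraun's theorem.

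The existence of a cut locus does not explain the result. On $\mathrm{SO}(n)$ itself, smoothing the matrix logarithm near $-1$ achieves any fixed relative accuracy in mean square with a dimension-free Lipschitz constant, by (2.4).

The proof shows that a near-optimum located by a stable map must give a large value to one auxiliary process. The next lemma, proved in Appendix B, shows that near-optima cannot do so.

**Lemma 5.3.** Let $H=\mathrm S(\mathrm O(r)^\ell)$ and $m=nr\ge K\ge16$. Put $\mathcal J=\sum_{k=2}^Kk^{-1/2}G_k$ and $s=K^{-3}$. Then
$$\mathbb E\max_H(\mathcal H+s\mathcal J)\le\mathcal E+Cs\sqrt{m\log K\,\log\log K}.$$

*Proof of Theorem 5.1.* Write $L=\lambda\sqrt\ell$, so that $1\le\lambda\le\ell^{1/20}$. Take $S,\mu,\rho,N$ from the proof of Theorem 4.1, with $m=n^2/\ell$. Thus $\mu=m\log3\ell$ and $\rho^2=\ell^{-1}\log3\ell$.

Let $K$ be a large absolute constant, chosen in Step 4. Below, $o(\cdot)$ refers to $\ell\to\infty$ at fixed $K$, uniformly in $r$, $\lambda$ and $\mathcal A$. Set
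$$\Lambda=\frac1{96K\lambda},\qquad \eta=\frac{\Lambda}{2^{10}K^2},\qquad b=\ell^{1/16}\sqrt m .$$
With these choices,
$$\sqrt\mu\,\rho^{1/8}+\mu/b=o(\eta\sqrt m),\qquad b\rho^{1/4}=o(\sqrt m).\tag{5.1}$$

*Step 1: a penalty centered at the output.* The rotation $a(V)=V^Te^{\mathcal A(V)}$ is $2L$-Lipschitz. Define
$$\Pi_h=\Lambda\sqrt m\,\phi\big(R(h,a(V))\big),\qquad\phi(x)=\Big(1-\frac1{8K}-x\Big)_+^2 .$$
On $[-1,1]$, the derivative $\phi'$ is bounded by $4$ and is $2$-Lipschitz. Since $L\sqrt m=\lambda n$, the chain rule gives, almost everywhere,
$$|\nabla\Pi_h|\le8\Lambda\lambda\sqrt n,\qquad|\nabla(\Pi_h-\Pi_g)|\le12\Lambda\lambda\|h-g\|_F .\tag{5.2}$$
Consider the loss caused by the penalty,
$$D=\max_HF(Vh)-\max_H\big(F(Vh)-\Pi_h\big).$$
We claim that $\mathbb ED\ge\eta\sqrt m$ for large $\ell$. Steps 2–4 assume the contrary.

*Step 2: the Gibbs measure is nearly optimal and confined.* Put $Y_h=F_N(h)-\Pi_h$ and $D'=\max_SF_N-\max_SY$. Passing from $H$ to $S$ costs at most $C\sqrt{m/\ell}$. Lemma 4.2 and (5.1) therefore give $\mathbb ED'\le2\eta\sqrt m$.

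Let $\langle\cdot\rangle$ denote the average over independent $h,g\in S$, each drawn with weights proportional to $e^{bY}$. Write $R=R(h,g)$. Since $\langle F_N\rangle\ge\langle Y\rangle\ge\max Y-\mu/b$, Section 4.1 yields
$$\mathbb E\langle F(Vh)\rangle\ge\mathcal E-(3\eta+o(1))\sqrt m .\tag{5.3}$$

The partial sums of $\sum\sin(kx)/k$ are uniformly bounded, so $|\nabla F_N|\le C\sqrt n$. By (2.2) and (5.2), we have $D'\le3\eta\sqrt m$ except with probability $2e^{-c\eta^2m}$.

On that event, the points with $\Pi_h\ge4\eta\sqrt m$ have total weight at most $e^{\mu-b\eta\sqrt m}\le e^{-m}$. All other points satisfy $1-R(h,a)\le1/(4K)$, so any two of them satisfy $1-R\le1/K$. Since $m\geq\ell$,
$$b\,\mathbb E\langle\mathbf 1_{\{1-R>1/K\}}\rangle=o(\sqrt m).\tag{5.4}$$

*Step 3: integration by parts.* For $k\le K$, Lemma 4.3 gives $\mathbb E\langle p_k\rangle=-\mathbb E\langle\mathcal Lu_k\rangle+o(\sqrt m)$. Differentiating the Gibbs weights and symmetrizing in $h,g$, we obtain
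$$\mathbb E\langle p_k\rangle=\frac b2\,\mathbb E\big\langle\nabla(u_k(h)-u_k(g))\cdot\nabla(Y_h-Y_g)\big\rangle+o(\sqrt m).$$
By Lemma 4.3 and (5.1), the contribution of $F_N$ is $b\,ka_k\,\mathbb E\langle1-R^k\rangle+o(\sqrt m)$.

For the penalty, put $\chi=b\,\mathbb E\langle1-R\rangle$. We have
$$|\nabla(u_k(h)-u_k(g))|\le\tfrac2n\|(Vh)^k-(Vg)^k\|_F\le\tfrac{2k}n\|h-g\|_F .$$
By (5.2), the penalty thus contributes at most $24k\Lambda\lambda\chi\le\chi/4$ in absolute value. Hence
$$\Big|(-1)^{k-1}\mathbb E\langle p_k\rangle-\frac bk\,\mathbb E\langle1-R^k\rangle\Big|\le\frac\chi4+o(\sqrt m).$$
If $1-R\le1/K$, then $1-R^k\ge k(1-R)/2$. Using (5.4), we conclude that
$$\mathbb E\langle p_1\rangle\le\tfrac54\chi+o(\sqrt m),\qquad(-1)^{k-1}\mathbb E\langle p_k\rangle\ge\tfrac14\chi-o(\sqrt m)\quad(k\le K).\tag{5.5}$$

*Step 4: the contradiction.* Proposition 4.4 with $c_1=0$, together with (2.5), gives
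$$\mathbb E\langle F(Vh)-p_1\rangle\le0.81\,\mathcal E_1+o(\sqrt m).$$
Subtract this from (5.3), and use (4.1) and $\eta\le K^{-3}$. For large $K$ and $\ell$, we get $\mathbb E\langle p_1\rangle\ge c\sqrt m$, with $c$ independent of $K$.

By (5.5), $\chi\ge c\sqrt m$. The function $J=\sum_{k=2}^Kka_kp_k$ then satisfies
$$\mathbb E\langle J\rangle\ge(c\log K-o(1))\sqrt m .$$

On the other hand, apply Proposition 4.4 with $c_k=1+sk$ for $2\le k\le K$, where $s=K^{-3}$. With Lemma 5.3 and (5.3), it gives
$$s\,\mathbb E\langle J\rangle\le Cs\sqrt{m\log K\log\log K}+(3\eta+o(1))\sqrt m .$$
Since $\eta\le s$, it follows that
$$c\log K\le C\sqrt{\log K\log\log K}+3+o(1).$$
This is false once $K$, and then $\ell_0$, are large enough. The claim is proved.

*Step 5: conclusion.* The function $D$ is $C\sqrt n$-Lipschitz. By (2.2), $D\ge\eta\sqrt m/2$ with probability at least $1-2e^{-c\eta^2m}$.

Set $\delta=1/(2\sqrt K)$. If $e^X=Vh$ and $\|X-\mathcal A(V)\|_F\le\delta\sqrt n$, then $\|h-a\|_F\le\delta\sqrt n$, so $\Pi_h=0$. By (2.1),
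$$\tfrac12\|X\|_F^2\ge\pi^2n/6-2F(Vh)\ge d(V)^2+2D .$$
Finally, $\eta\sqrt m$ is an absolute constant times $n/L$. ∎

## 6. An initialization for nearly square Stiefel manifolds

Let $H=I_p\oplus\mathrm{SO}(q)$, and partition $V$ accordingly. The effect of optimizing over $H$ is now smaller than the error term of Theorem 4.1, so we use an exact reduction to dimension $q$. For $0\le t<1$, define
$$\Theta(t)=tV_{22}-t^2V_{21}(I+tV_{11})^{-1}V_{12}.$$
Up to normalization, this is the classical characteristic function of the contraction $V_{11}$. Put
$$T=\int_0^1\Theta(t)\frac{dt}t,\qquad\kappa=\int_0^1\|\Theta(t)\|_F^2\,\log\frac1{1-t}\,\frac{dt}{t^2}.$$
Let $Q_*$ maximize $\operatorname{Tr}(TQ)$ over $\mathrm{SO}(q)$. It is obtained from one singular value decomposition. The Procrustes initialization of [13, 19] corresponds to keeping only the first term, $V_{22}$, of $T$.

Let $X_Q$ be a smallest skew-symmetric logarithm of $V(I_p\oplus Q)$. The curve $e^{tX_Q}I_{n\times p}$ joins the two frames and has squared length at most $\frac12\|X_Q\|_F^2$.

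**Theorem 6.1.** Let $3\le q<n$.

1. For every $V$, we have $0\le\frac12\|X_{Q_*}\|_F^2-d(V)^2\le4\kappa$.
2. For Haar distributed $V$, we have $\mathbb E\kappa\le C\frac{q^2}n\log^2\frac{2n}q$.
3. If $q\to\infty$ and $q/n\to0$, then
$$\mathbb E\big[\tfrac12\|X_I\|_F^2-d(V)^2\big]=\Big(\frac{16}{3\sqrt6}+o(1)\Big)\frac{q^{3/2}}{\sqrt n},\qquad \mathbb E\tfrac12\|X_I\|_F^2=\frac{\pi^2n}6+O(1).$$

In the regime of part 3, $Q_*$ therefore removes all but a vanishing fraction of the mean excess of a random completion.

*Proof.* For a unit vector $e$, let $x=-t(I+tV_{11})^{-1}V_{12}e$. Then $V(x,e)=(-x,\Theta e)/t$. Comparing norms gives $\|\Theta(t)\|_2\le t$.

By the power series of the logarithm and a Schur complement,
$$F(W)=\int_0^1\log\det(I+tW)\frac{dt}t,$$
$$\det\big(I+tV(I_p\oplus Q)\big)=\det(I+tV_{11})\det(I+\Theta Q).$$
Moreover,
$$|\log\det(I+\Theta Q)-\operatorname{Tr}\Theta Q|\le\|\Theta\|_F^2\sum_{j\ge2}\frac{t^{j-2}}j\le\frac{\|\Theta\|_F^2}t\log\frac1{1-t}.$$
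Hence there is a number $F_0$, independent of $Q$, such that
$$|F(V(I_p\oplus Q))-F_0-\operatorname{Tr}TQ|\le\kappa\quad\text{for all }Q\in\mathrm{SO}(q).\tag{6.1}$$
With (2.1), this proves part 1.

The lower right block of $(I+tV)^{-1}$ is $B=(I+\Theta)^{-1}$. Therefore $\|\Theta-\Theta^T\|_F\le4\|B-B^T\|_F$. The law of $\Theta$ is invariant under right multiplication by $\mathrm{SO}(q)$, so
$$\mathbb E\|\Theta-\Theta^T\|_F^2=2(1-1/q)\,\mathbb E\|\Theta\|_F^2.$$
The off-diagonal entries of $(I+tV)^{-1}-(I+tV^T)^{-1}$ all have the same law. By (2.4) and Parseval's identity,
$$\mathbb E\|B-B^T\|_F^2\le\frac{4q^2}{n^2}\,\mathbb E\sum_j\Big(\operatorname{Im}\frac1{1+te^{i\theta_j}}\Big)^2\le\frac{Cq^2t^2}{n(1-t)} .$$
Consequently,
$$\mathbb E\|\Theta(t)\|_F^2\le Ct^2\min\Big(q,\frac{q^2}{n(1-t)}\Big).\tag{6.2}$$
Integrating, with a split at $1-t=q/n$, proves part 2.

For part 3, invariance gives $\mathbb E\operatorname{Tr}T=0$. Also,
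$$(1-2/q)\|T\|_*\le\operatorname{Tr}TQ_*\le\|T\|_*.$$
By (6.1), the mean excess is thus $(2+o(1))\mathbb E\|T\|_*+O(\mathbb E\kappa)$. Lemma C.1 and part 2 give the first formula. The second follows from (2.4). ∎

## 7. Conclusion

For random flags with many equal blocks, adjusting the completion is a spin glass problem. Its ground state energy gives the second term of the squared distance, and its ground state cannot be located by a map that is stable in the sense of Theorem 5.1. That theorem does not exclude unstable polynomial-time algorithms. On nearly square Stiefel manifolds, the same adjustment is asymptotically a linear problem. Which of these behaviors holds on $\mathrm{St}(2p,p)$ remains open.

## Appendix A. Intermediate results for Section 4

*Proof of Lemma 4.2.* Let $N'$ be the first of $N,2N,4N,\dots$ that is at least $\rho^{-2/3}$.

Consider a dyadic block $\varphi=F_{2M}(h)-F_M(h)$. In terms of the angles of the Haar matrix $Vh$,
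$$|\nabla\varphi|^2=\sum_j\psi(\theta_j)^2,\qquad\psi(\theta)=\sum_{M<k\le2M}ka_k\sin k\theta .$$
Here $\psi(0)=0$, $\int\psi^2\le C/M$ and $|\psi'|\le M$. So $\mathbb E|\nabla\varphi|^2\le Cn/M$ by (2.4), and $|\nabla\varphi|$ is $CM$-Lipschitz. Applying (2.2) first to $|\nabla\varphi|$ and then to $\varphi$ gives
$$\|\varphi-\mathbb E\varphi\|_{L^{2\mu}}\le C\big(\sqrt{\mu/M}+M\mu/n\big).$$
Also $|\mathbb E\varphi|\le1/M$. Use (2.3) and sum over the blocks:
$$\mathbb E\max_S|F_{N'}-F_N|\le C\sqrt\mu\,(N^{-1/2}+N'\rho)\le C\sqrt\mu\,\rho^{1/8}.$$

For the remainder, summation by parts bounds $|\sum_{k>N'}a_k\cos k\theta|$ by $Cw(\theta)$, where
$$w(\theta)=\min\Big(\frac1{N'},\frac1{N'^2(\pi-|\theta|)}\Big).$$
The function $\sqrt w$ is $\sqrt{N'}$-Lipschitz. Applying (2.2)–(2.4) to $(\sum_jw(\theta_j))^{1/2}$ gives
$$\mathbb E\max_S\sum_jw(\theta_j)\le C\Big(\frac{n\log2N'}{N'^2}+\frac{N'\mu}n\Big)\le C\sqrt\mu\,\rho^{1/8}.\qquad∎$$

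*Proof of Lemma 4.3.* Let $(E_\alpha)$ be an orthonormal basis of $\mathrm{Skew}(n)$, and let $\partial_\alpha$ differentiate along $e^{tE_\alpha}V$. Then $\mathcal L=\sum\partial_\alpha^2$. In the standard basis one checks that
$$\sum_\alpha\operatorname{Tr}(E_\alpha PE_\alpha Q)=\tfrac12(\operatorname{Tr}P^TQ-\operatorname{Tr}P\operatorname{Tr}Q),$$
$$\sum_\alpha\operatorname{Tr}(E_\alpha P)\operatorname{Tr}(E_\alpha Q)=\tfrac12(\operatorname{Tr}P^TQ-\operatorname{Tr}PQ).$$
We have $\partial_\alpha p_k(h)=k\operatorname{Tr}(E_\alpha(Vh)^k)$. With $p_0=n$, it follows that
$$p_k+\mathcal Lu_k=\frac1n\sum_{i=0}^{k-1}p_{|k-2i|}-\frac1n\sum_{i=1}^{k-1}p_ip_{k-i},\tag{A.1}$$
$$\nabla u_k(h)\cdot\nabla p_j(g)=j\,\tau\big((Vh)^k(Vg)^{-j}\big)-j\,\tau\big((Vh)^k(Vg)^j\big).\tag{A.2}$$
By (2.2)–(2.4), $\|\max_S|p_i|\|_{L^2}\le Ci\sqrt\mu$ for $i\ge1$. So (A.1) proves the first estimate.

The normalized traces in (A.2) are $(k+j)/\sqrt n$-Lipschitz. Their largest deviation from their means therefore has expectation at most $C(k+j)\rho$. It remains to compute the means.

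Let $Y$ be a word in fixed rotations and $t$ letters $V^{\pm1}$. Haar invariance gives $\mathbb E\sum_\alpha\partial_\alpha\operatorname{Tr}(E_\alpha Y)=0$, which is the Schwinger–Dyson relation
$$\Big|\sum_{Y=PQ}\pm\,\mathbb E\,\tau(P)\tau(Q)\Big|\le t/n .\tag{A.3}$$
The sum runs over the cuts just before a letter $V$, with sign $+$, and just after a letter $V^{-1}$, with sign $-$.

Call $Y=Vg_1\cdots Vg_t$ a *positive* word. By (2.2), $\operatorname{Var}\tau(Y)\le Ct^2/n^2$. For $t\le2N\le4n^{1/4}$ and large $n$, induction in (A.3) gives
$$|\mathbb E\tau(Y)|\le t/n+Ct^3/n^2\le2t/n.$$
Thus $\|\tau(Y)\|_{L^2}\le Ct/n$, a bound that is trivial for bounded $n$. This handles the second trace in (A.2).

For the first trace, put $x=g^Th$, so that $\tau(x)=R(h,g)$. By Haar invariance its mean is $\alpha_{k,j}=\mathbb E\tau((Vx)^kV^{-j})$. Apply (A.3) to $Y=VxV^{-j}(Vx)^{k-1}$. The first cut contributes $\alpha_{k,j}$, and the second contributes $-R\,\alpha_{k-1,j-1}$. In every other cut, one factor is the trace of a positive word, up to transposition and cyclic rotation. Hence
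$$|\alpha_{k,j}-R\,\alpha_{k-1,j-1}|\le C(k+j)^2/n .$$
We have $\alpha_{0,0}=1$ and $|\alpha_{i,0}|,|\alpha_{0,i}|\le 1/n$ for $i\ge1$. Iterating gives $|\alpha_{k,j}-\delta_{kj}R^k|\le C(k+j)^3/n$. Since $1/n\le\rho$, the second estimate follows. ∎

## Appendix B. Proof of Lemma 5.3

Let $\mathfrak h$ be the Lie algebra of $H$, of dimension $\nu=n(r-1)/2$. Put $\varepsilon=1/K$.

*Uniform estimates.* For $Z\in\mathfrak h$, let $\vartheta$ be a sum of $k$ independent uniformly chosen eigenvalues of $iZ$. Then $\vartheta$ is symmetric and $\tau(e^{tZ})^k=\mathbb E\cos t\vartheta$. Therefore
$$\operatorname{Var}\big(G_k(he^Z)+G_k(he^{-Z})-2G_k(h)\big)=\mathbb E(2-2\cos\vartheta)^2\le\min(16,\,3k^2\|Z\|_2^4).$$
For $\|Z\|_2\le4\varepsilon$, the corresponding variance for $\mathcal H$ is at most $C\varepsilon^4\log K$. We also have $\operatorname{Var}(\mathcal J(h)-\mathcal J(g))\le K\|h-g\|_2^2$.

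The set of pairs $(h,Z)$ has $u$-nets of size $(C/u)^{2m}$. By Dudley's inequality and Gaussian concentration, the following bounds hold for all $h\in H$ and $\|Z\|_2\le4\varepsilon$, with probability at least $1-3e^{-m/2}$:
$$|\mathcal H(he^Z)+\mathcal H(he^{-Z})-2\mathcal H(h)|\le C\varepsilon^2\sqrt m\log K,\tag{B.1}$$
$$|\mathcal J(he^Z)-\mathcal J(h)|\le C\sqrt m,\qquad|\mathcal J(h)|\le C\sqrt{Km}.\tag{B.2}$$

*Flatness near the maximizer.* Work on this event, and let $h_*$ maximize $\mathcal H+s\mathcal J$. By (B.2), $\mathcal H(h_*)\ge\max\mathcal H-C\varepsilon^2\sqrt m$.

Every point of $H$ within spectral distance $2\varepsilon$ of $h_*$ has the form $h_*e^Z$ with $\|Z\|_2\le4\varepsilon$. By (B.1), the value of $\mathcal H$ at all these points is within $\zeta:=C\varepsilon^2\sqrt m\log K$ of its maximum.

Fix a deterministic $\varepsilon$-net of $H$ of size at most $2^\ell(C/\varepsilon)^\nu$. It is obtained, in each component, by exponentiating a net of the ball of radius $\pi$ in $\mathfrak h$. The net point $g$ nearest to $h_*$ satisfies $\mathcal J(g)\ge\mathcal J(h_*)-C\sqrt m$. It is also *flat*, meaning that
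$$|\mathcal H(ge^Z)-\mathcal H(ge^{-Z})|\le\zeta\quad\text{for all }Z\in\mathfrak h,\ \|Z\|_2\le\varepsilon .$$

*Flat points are rare.* We show that, for fixed $g$,
$$\mathbb P\big(g\text{ is flat}\mid G_2,G_3,\dots\big)\le(C\varepsilon\log K)^\nu.\tag{B.3}$$
This is trivial for $r=1$. Suppose $r\ge2$, so that $\nu\ge m/4$.

Let $\omega$ be the projection of $g^T\Gamma$ on $\mathfrak h$, which is a standard Gaussian vector. Then
$$G_1(ge^Z)-G_1(ge^{-Z})=2\operatorname{Tr}(\omega^T\sinh Z)/\sqrt n .$$
Let $\mathcal B$ be the spectral unit ball of $\mathfrak h$, and $\mathcal B^\circ$ its polar. The matrices $\sinh Z$ cover $(\varepsilon/2)\mathcal B$. Hence the values of $\omega$ that make $g$ flat lie in one translate of $(2\zeta\sqrt n/\varepsilon)\mathcal B^\circ$.

A standard Gaussian element of $\mathrm{Skew}(r)$ has spectral norm at most $C\sqrt r$ with probability at least $\frac12$, and its density is below $\frac12$. Taking the product over the blocks gives $\operatorname{vol}\mathcal B\ge(C\sqrt r)^{-\nu}$. The Blaschke–Santaló inequality gives $\operatorname{vol}\mathcal B\cdot\operatorname{vol}\mathcal B^\circ\le(2\pi e/\nu)^\nu$. The translate therefore has volume at most
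$$\big(C\zeta\sqrt{nr}/(\varepsilon\nu)\big)^\nu\le(C\varepsilon\log K)^\nu.$$
The density of $\omega$ is at most one, so (B.3) follows.

*Union bound.* The process $\mathcal J$ depends only on $G_2,\dots,G_K$ and has variance at most $\log K$. The probability that some flat net point has $\mathcal J\ge t$ is thus at most
$$2^\ell(C\log K)^\nu e^{-t^2/(2\log K)} .$$
For $t=C\sqrt{m\log K\log\log K}$ with $C$ large, this is at most $e^{-m}$.

Hence $\mathcal J(h_*)\le t+C\sqrt m$ outside an event of probability $4e^{-m/2}$. That event contributes $O(1)$ to $\mathbb E\mathcal J(h_*)$, by Cauchy–Schwarz, the bound $\|\max|\mathcal J|\|_{L^2}\le C\sqrt{Km}$, and $m\ge K$. The lemma follows from $\max(\mathcal H+s\mathcal J)\le\max\mathcal H+s\mathcal J(h_*)$. ∎

## Appendix C. The nuclear norm of $T$

**Lemma C.1.** If $q\to\infty$ and $q/n\to0$, then $\mathbb E\|T\|_*=\big(\frac8{3\sqrt6}+o(1)\big)q^{3/2}/\sqrt n$.

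*Proof.* Fix $t_0<1$. By (6.2) and $\|\cdot\|_*\le\sqrt q\|\cdot\|_F$, the interval $[t_0,1]$ contributes at most $C\sqrt{1-t_0}\,q^{3/2}/\sqrt n$.

On $[0,t_0]$, write $\Theta=(I-B)+\Theta^2B$, where $B=(I+\Theta)^{-1}$. By (6.2), the last term contributes $O(q^2/n)$. The integral of $(I-B)/t$ is the lower right block of $A=\log(I+t_0V)$.

The matrix $A$ has bounded spectral norm. Since $\|\operatorname{Tr}V^k\|_{L^2}\le Ck$, the trace $\operatorname{Tr}A$ is bounded in $L^2$, and
$$\tau(AA^T)\to\sigma^2:=\sum_{k\geq1}t_0^{2k}/k^2\quad\text{in probability.}$$

By conjugation invariance, the block has the law of $E^TAE$, where $E=\Gamma(\Gamma^T\Gamma)^{-1/2}$ and $\Gamma$ is an independent $n\times q$ standard Gaussian matrix. The norm $\|\Gamma^T\Gamma/n-I\|_2$ exceeds any fixed tolerance with probability exponentially small in $n$. It therefore suffices to study $\sqrt{q/n}\,Z$, where $Z=\Gamma^TA\Gamma/\sqrt{nq}$.

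Expand $q^{-1}\mathbb E_\Gamma\operatorname{Tr}(ZZ^T)^j$ by Wick's formula. A pairing with $u$ column cycles and $v$ row cycles contributes $q^{u-1}(nq)^{-j}$ times a product of $v$ traces of words in $A$ and $A^T$. As for Wishart matrices, $u+v\le2j+1$, with equality exactly for the noncrossing pairings.

Let $v'\le j$ count the row cycles of length at least two. Each has trace $O(n)$, whereas a cycle of length one has trace bounded in probability. The contribution is thus of order at most
$$(q/n)^{j-v'}\,q^{u+v'-2j-1}.$$
Only $v'=j$ and $u=j+1$ survive. These terms are the noncrossing pair partitions of the $2j$ factors. Each of them matches every $A$ with an $A^T$ and contributes $\sigma^{2j}$ in the limit.

The limiting moments are therefore $\sigma^{2j}$ times the Catalan numbers. So the mean singular value distribution of $Z$ converges to the quarter-circle law on $[0,2\sigma]$. Since $\mathbb E\|Z\|_F^2/q$ is bounded, $\mathbb E\|Z\|_*/q\to8\sigma/(3\pi)$. Finally let $t_0\to1$, so that $\sigma\to\pi/\sqrt6$. ∎

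## References

1. S. Aida and D. Stroock, *Moment estimates derived from Poincaré and logarithmic Sobolev inequalities*, Math. Res. Lett. 1 (1994).
2. B. Balch, C. Peterson and C. Shonkwiler, *Expected distances on manifolds of partially oriented flags*, Proc. Amer. Math. Soc. 149 (2021).
3. S. Chatterjee, *An error bound in the Sudakov–Fernique inequality*, arXiv:math/0510424.
4. W.-K. Chen, M. Handschy and G. Lerman, *On the energy landscape of the mixed even p-spin model*, Probab. Theory Related Fields 171 (2018).
5. P. Diaconis and M. Shahshahani, *On the eigenvalues of random matrices*, J. Appl. Probab. 31A (1994).
6. C. Döbler and M. Stolz, *Stein's method and the multivariate CLT for traces of powers on the classical compact groups*, Electron. J. Probab. 16 (2011).
7. A. Edelman, T. A. Arias and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl. 20 (1998).
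8. J. Fulman, *Stein's method, heat kernel, and traces of powers of elements of compact Lie groups*, Electron. J. Probab. 17 (2012).
9. B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, Comm. Pure Appl. Math. 78 (2025).
10. G. Larotonda, *Short curves in homogeneous spaces of the unitary group for unitarily invariant norms*, arXiv:2610.31535.
11. X. Ma, M. Kirby and C. Peterson, *The flag manifold as a tool for analyzing and comparing sets of data sets*, ICCV Workshops, 2021.
12. S. Mataigne, P.-A. Absil and N. Miolane, *Bounds on the geodesic distances on the Stiefel manifold for a family of Riemannian metrics*, Linear Algebra Appl. 730 (2026).
13. S. Mataigne, R. Zimmermann and N. Miolane, *An efficient algorithm for the Riemannian logarithm on the Stiefel manifold for a family of Riemannian metrics*, SIAM J. Matrix Anal. Appl. 46 (2025); arXiv:2403.11730.
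14. E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
15. J. A. Mingo and M. Popa, *Real second order freeness and Haar orthogonal matrices*, J. Math. Phys. 54 (2013).
16. D. Panchenko, *The Parisi formula for mixed p-spin models*, Ann. Probab. 42 (2014).
17. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
18. R. T. Wang and L.-H. Lim, *No closed-form formula for Stiefel geodesics*, arXiv:2610.37568.
19. R. Zimmermann, *A matrix-algebraic algorithm for the Riemannian logarithm on the Stiefel manifold under the canonical metric*, SIAM J. Matrix Anal. Appl. 38 (2017).
20. R. Zimmermann and K. Hüper, *Computing the Riemannian logarithm on the Stiefel manifold: metrics, methods, and performance*, SIAM J. Matrix Anal. Appl. 43 (2022).
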